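# When Do Recurrent Networks Catch Up with Transformers? A Statistical Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network needs a state of size $\Omega(N)$ to retrieve tokens from a context of length $N$. Mousavi-Hosseini, Sanford, Wu and Erdogdu showed that minimum-norm training turns this cost in memory into a cost of $N^{\Omega(1)}$ samples, on a task that Transformers learn from $\mathrm{polylog}(N)$ samples. We prove that the cost in samples is avoidable. A wide network of gated recurrent units (GRUs), initialized with independent Gaussian weights and trained by gradient flow with weight decay and noise, matches the risk of every constant-depth softmax Transformer of size $B$ using $\mathrm{poly}(B,\log N)$ samples. This holds for every bounded data distribution. For sparse token regression, one recurrent layer of polynomial width suffices. The reason is that a random GRU with mostly closed gates is already a similarity-search data structure, so only a small controller has to be learned. Two lower bounds explain the earlier separation: it returns if we minimize the same objective without noise, or if the state is read only before the current token enters the cell.

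## 1 Introduction

Attention can consult any token of its context, while a recurrent neural network (RNN) must keep what it will need in its state. Retrieval tasks therefore require RNNs of size $N^{\Omega(1)}$, although Transformers of polylogarithmic size solve them [SHT23, A+24].

Mousavi-Hosseini, Sanford, Wu and Erdogdu [MSWE25] asked whether the advantage survives when size and running time are free and only samples are counted. They introduced $q$-sparse token regression ($q$STR), in which each label depends on $q$ tokens named in the prompt. One attention layer learns $q$STR from $\mathrm{polylog}(N)$ samples. In contrast, an accurate RNN must have a large weight norm, so minimum-norm training prefers to memorize any sample smaller than $N^{\Omega(1)}$.

This suggests that a large memory must always be paid for with data. The standard routes to a generalization bound support that view, since they start from a solution with few parameters or small norm, and here neither exists. We ask:

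> *Is there a task that a small Transformer represents, but that a conventional recurrent network cannot learn from comparably few samples?*

For Transformers of constant depth with bounded weights, we show that the answer is no, up to polynomial overhead.

| The output network sees the state | Minimum-norm training | Noisy gradient flow |
|---|---|---|
| only before the current token | ✗ [MSWE25] | ✗ (Theorem 7) |
| before and after the current token | ✗ (Theorem 6) | ✓ (Theorems 3 and 5) |

*Table 1: Learning general $q$STR with one recurrent layer. ✓ means that $\mathrm{polylog}(N)$ samples suffice, and ✗ means that $N^{\Omega(1)}$ are needed. The upper right entry assumes $\lambda\le n$ in (1).*

### 1.1 Our Contributions

We study networks that alternate GRU cells with small tokenwise feedforward networks. Every parameter is trained, starting from an independent standard Gaussian. The architecture has no keys, queries or softmax.

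**Theorem 1 (Informal).**

- *Trained by noisy gradient flow with weight decay, a sufficiently wide $L$-layer GRU network comes within $\varepsilon$ of the risk of the best $L$-layer Transformer of size $B$, using $\mathrm{poly}(B^L,\log N,1/\varepsilon)$ samples.*
- *One GRU layer of width $\mathrm{poly}(N)$ learns general $q$STR from $\mathrm{polylog}(N)$ samples. The exact minimizer of the same objective needs $N^{\Omega(1)}$ samples.*
- *If the state is read only before the current token is processed, then noisy gradient flow needs $\tilde\Omega(N)$ samples in the usual range of temperatures, whatever the recurrent cell.*

The mechanism is simple. When the update gate has a negative offset, each input opens the gates of a small random set of units, and similar inputs open overlapping sets. A unit that has been written barely moves when it is written again. The size of the jump in the state therefore reveals whether a similar input came earlier, and a random projection preserves that size. The same weights serve for storage and lookup, so they never have to be aligned by training. We turn this familiarity test into maximum inner product search, and then into softmax attention.

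### 1.2 Related Work

**Memory of recurrent networks.** Lower bounds on the size of recurrent models for retrieval appear in [SHT23, A+24, KOU26]. Our networks are wide enough to be consistent with them. Kernel attention can be written as a recurrence [K+20], and random features approximate the softmax kernel [C+21]. Those models have few trained parameters because attention is built in, through a feature map shared by keys and queries and an explicit inner product. Gated RNNs with suitably chosen weights implement linear attention [Z+23]. Our result concerns *typical* weights of a conventional cell.

**Statistical separation.** The closest work is [MSWE25], which uses the minimum-norm method of [P+24]. Bounds with logarithmic dependence on $N$ are known for Transformers [E+22, YSL26]. Buzaglo et al. [B+24] showed that a random interpolating network generalizes when the target has a narrow teacher of the same architecture, and [RBRH26] applied this idea to Transformers. We also lower bound the prior probability of good solutions, but retrieval has no narrow recurrent teacher.

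**Borrowed ideas.** Familiarity detection with sparse random codes goes back to Bloom filters [Blo70] and sparse distributed memory [Kan88]; see also [DSSN18]. Bricken and Pehlevan [BP21] relate the latter memory to attention. Sampling from a softmax by Gumbel perturbation and inner product search appears in [ME16]. We also use Gaussian conditioning [Bol14], PAC-Bayes bounds [Cat07], and the Holley–Stroock argument [BGL14]. That Langevin dynamics stays close to its initial law in relative entropy was used in [H+25].

**Notation.** We assume $N\ge3$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\sigma$ for the ReLU, and $\mathrm{sig}$ for the logistic function. The maps $\mathrm{clip}_B$ and $\mathrm{ramp}$ project entrywise onto $[-B,B]$ and $[0,1]$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The letters $C,c$ denote positive absolute constants.

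## 2 Problem Setup

**Statistical model.** A prompt $Z=(z_1,\dots,z_N)$ and labels $y\in[-1,1]^N$ are drawn from a distribution $\mathcal P$. A sample is a triple $(Z,j,y_j)$ with $j$ uniform in $[N]$. The risk is
$$R(\Theta)=\mathbb E\big(\hat y(Z;\Theta)_j-y_j\big)^2,$$
and $\hat R_n$ is the corresponding average over $n$ independent samples. All predictions are clipped to $[-1,1]$, so losses lie in $[0,4]$. Our upper bounds also hold if each sample carries all $N$ labels and their losses are averaged.

**Definition 2 ($q$STR [MSWE25]).** Position $i$ holds $x_i\in\mathbb R^d$ and pointers $t_i\in[N]^q$. Its label is $y_i=g(x_{t_{i1}},\dots,x_{t_{iq}})$, and its token is $z_i=(x_i,\omega_i,\omega_{t_{i1}},\dots,\omega_{t_{iq}})$. The $\omega_i$ are fixed unit vectors of dimension $O(\log N)$ with $|\langle\omega_i,\omega_j\rangle|\le1/2$ for $i\ne j$. In *binary* 1STR, the $x_i\in\{\pm1\}$ and $t_i\in[N]$ are independent and uniform, and $y_i=x_{t_i}$.

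**Learning algorithms.** For $\lambda\ge1$, consider the empirical risk with weight decay,
$$\mathcal J(\Theta)=\lambda\hat R_n(\Theta)+\tfrac12\|\Theta\|^2.\tag{1}$$

1. *Minimum-norm training* returns a minimizer of $\mathcal J$. As in [MSWE25], it may instead return parameters of least norm among those whose empirical risk is within a given tolerance of the minimum.

2. *Noisy gradient flow*, or Langevin dynamics, draws $\Theta_0$ from $\pi=\mathcal N(0,I)$ and follows
$$d\Theta_T=-\nabla\mathcal J(\Theta_T)\,dT+\sqrt2\,d\mathsf W_T,$$
where $\mathsf W$ is Brownian motion. Since $\mathcal J$ is only locally Lipschitz, we mean the diffusion that is reversible for $\rho\propto e^{-\mathcal J}$ and has Dirichlet form $\int\|\nabla f\|^2d\rho$. The case $T=\infty$ denotes a draw from $\rho$, which is the Bayesian posterior for Gaussian label noise of variance $n/(2\lambda)$.

## 3 Transformers

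We use the attention layer of [MSWE25] at arbitrary depth. A head with matrix $W$ computes
$$A(Z)_i=\frac{\sum_j e^{z_i^\top Wz_j}\,z_j}{\sum_j e^{z_i^\top Wz_j}}.$$
A layer with $H$ heads replaces $z_i$ by $\mathrm{clip}_B\,\phi(z_i,A_1(Z)_i,\dots,A_H(Z)_i)$, where $\phi$ is a ReLU network with one hidden layer. Value matrices and residual connections are absorbed into $\phi$. The last layer has scalar output, clipped to $[-1,1]$.

For an integer $B\ge2$, let $\mathcal F_{\rm TR}(L,B)$ contain the $L$-layer Transformers whose token dimensions, hidden widths, numbers of heads and absolute weights are at most $B$. Intermediate clipping is only a convenience: on inputs bounded by $B$, it becomes inactive if its level is raised to $B^{O(L)}$. In the *causal* version, the sums run over $j\le i$.

## 4 Recurrent Neural Networks

**The cell.** A GRU cell [C+14] of width $m$ starts from $h_0=0$ and processes inputs $u_1,u_2,\dots$ by
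$$\begin{aligned}
r_j&=\mathrm{sig}\big(W_ru_j+b_r+V_rh_{j-1}/\sqrt m\big),\\
\alpha_j&=\mathrm{sig}\big(W_\alpha u_j+b_\alpha+V_\alpha h_{j-1}/\sqrt m-\beta\mathbf 1\big),\\
c_j&=\tanh\big(W_cu_j+b_c+r_j\odot V_ch_{j-1}/\sqrt m\big),\\
h_j&=(1-\alpha_j)\odot h_{j-1}+\alpha_j\odot c_j .
\end{aligned}\tag{2}$$
Thus $h_j\in[-1,1]^m$. The scalar $\beta$ is a trainable version of the gate offset commonly used to lengthen memory [GSC00].

**The network.** A layer has $K$ forward and $K$ backward cells, each with its own parameters and its own readout matrix $U\in\mathbb R^{K\times m}$. Given tokens $e_1,\dots,e_N$, a network $f_{\rm in}$ maps $e_i$ to an input in $\mathbb R^K$ for every cell. Let $h_i^-$ and $h_i^+$ be the state of a cell just before and just after it processes position $i$. The layer outputs
$$e_i'=f_{\rm out}\big(e_i,\,(Uh_i^-,Uh_i^+)_{\text{all cells}}\big)\in\mathbb R^K .$$
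Both $f_{\rm in}$ and $f_{\rm out}$ are fully connected ReLU networks of hidden width $K$, whose depth is a sufficiently large absolute constant.

The network $\mathrm{GRU}(L,K,m)$ stacks $L$ such layers. Its input is $e_i=(z_i,\mathrm{bin}(i),\xi_i)$, where $\mathrm{bin}(i)\in\{\pm1\}^{\lceil\log_2N\rceil}$ is the binary code of the position and $\xi_i\in\mathbb R^K$ is a trainable positional embedding. Its prediction is the first output coordinate, clipped.

### 4.1 GRUs can learn whatever a bounded Transformer represents

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $K_0=(B^L\log N/\varepsilon)^C$. Train $\mathrm{GRU}(L,K,m)$ by noisy gradient flow, with $K\ge K_0$, $m\ge e^{K_0}$ and $T\ge e^{5\lambda}$. For every distribution $\mathcal P$,*
$$\mathbb E\,R(\Theta_T)\le\inf_{F\in\mathcal F_{\rm TR}(L,B)}R(F)+\varepsilon+4\,\mathcal P(\|Z\|_\infty>B)+\frac{CK^6\log m}{\lambda}+\frac{2\lambda}{n}.\tag{3}$$
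*The expectation is over the sample, the initialization and the noise. For causal Transformers, the same bound holds using only forward cells.*

We make three remarks.

- Take $K=\lceil K_0\rceil$, $m=\lceil e^{K_0}\rceil$ and $\lambda=K^8$. For tokens bounded by $B$, the excess risk is $O(\varepsilon)$ once $n\ge K^9$. The labels need not come from a Transformer.
- As in [MSWE25], the guarantee is statistical and the training is not efficient. For constant $L$ and $\varepsilon$, and $B=\mathrm{polylog}(N)$, the width and the time $T$ are quasi-polynomial in $N$. We have not optimized the exponents.
- The bound depends on $m$ only through $\log m$, although more than $m^2$ parameters are trained.

To explain the last point, split the parameters as $\Theta=(\vartheta,\Xi)$. The *controller* $\vartheta$ consists of the feedforward networks and the offsets $\beta$, and has $O(LK^3)$ entries. The remainder $\Xi$ contains all other cell parameters, the readouts and the positional embeddings. The next proposition says that a controller chosen without looking at $\Xi$ can simulate any given Transformer.

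**Proposition 4.** *Let $K,m$ be as in Theorem 3. For every $F\in\mathcal F_{\rm TR}(L,B)$ there is a controller $\vartheta^*$ with $\|\vartheta^*\|_\infty\le K$ and the following property. Whenever $\|\vartheta-\vartheta^*\|_\infty\le(mNK)^{-C}$ and $\|Z\|_\infty\le B$,*
$$\mathbb P_{\Xi\sim\mathcal N(0,I)}\Big(\|\hat y(Z;\vartheta,\Xi)-F(Z)\|_\infty>\varepsilon\Big)\le\varepsilon .$$

The proof has three steps. A random cell tests whether an earlier input has a large inner product with the current one. Tests at a grid of thresholds locate the largest inner product. Finally, finite differences of Gumbel-perturbed maxima give samples from the attention distribution. The details are in Appendix A.

### 4.2 GRUs can learn general $q$STR at polynomial width

For $q$STR, the familiarity tests have a constant margin, which reduces the required width.

**Theorem 5.** *Consider a $q$STR model with token dimension at most $B$. Let $\phi$ be a ReLU network with one hidden layer, whose width and absolute weights are at most $B$, and let*
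$$\varepsilon_g=\mathbb E\big(\mathrm{clip}_1\phi(x_{t_{j1}},\dots,x_{t_{jq}})-y_j\big)^2 .$$
*For $L=1$, $K\ge(B\log N/\varepsilon)^C$, $m\ge(NB/\varepsilon)^C$ and $T\ge e^{5\lambda}$, the bound (3) holds with $\varepsilon_g$ in place of the infimum.*

**Remark.** The pointers may have any distribution. The positive result for RNNs in [MSWE25] requires all positions to share the same pointers. For binary 1STR we have $\varepsilon_g=0$, so a GRU of polynomial size reaches any constant risk from $\mathrm{polylog}(N)$ samples.

## 5 Limitations of Recurrent Networks

### 5.1 GRUs cannot learn $q$STR by minimum-norm training

The lower bound of [MSWE25] does not directly cover our network, because their output function sees only $h_i^-$. Its conclusion nevertheless holds.

**Theorem 6.** *There is $c>0$ such that the following holds for binary 1STR, all sufficiently large $N$, and all $K\ge2$ and $m\ge1$. If $n\le N^c$, then with probability at least $1-n^2/N$, every output of minimum-norm training of $\mathrm{GRU}(1,K,m)$ has risk at least $1-N^{-c}$.*

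Theorems 5 and 6 apply to the same network, data and objective. With polylogarithmically many samples, a typical draw from $e^{-\mathcal J}$ has small risk, while every mode of that density has nearly trivial risk. Weight decay alone removes the random memory, and noise maintains it. The proof is in Appendix B.

### 5.2 Noise does not help if the state is read before the update

A *pre-update network* with $P$ parameters predicts $\hat y_i=\mathrm{clip}_1f(h_i,z_i)$. Here $f$ is a fully connected ReLU network of constant depth. The vector $h_i$ is any function of $i$, the other tokens $(z_j)_{j\ne i}$, and the parameters outside $f$. We require only that it is locally Lipschitz in those parameters and that $\|h_i\|\le P(1+\|\Theta\|)$. This is the form of readout used in [MSWE25]. It also covers $\mathrm{GRU}(1,K,m)$ with the arguments $Uh_i^+$ removed.

**Theorem 7.** *On binary 1STR, for every pre-update network, every training set and every $T\in[0,\infty]$,*
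$$\mathbb E\,R(\Theta_T)\ge1-C\Big(\frac{\lambda\log(PN)}{N}\Big)^{1/4}.$$
*In particular, if $\lambda\le n$, then expected risk at most $1/2$ requires $n=\Omega(N/\log(PN))$.*

**Remark.** The range $\lambda\le n$ contains every choice for which (3) is informative. The intuition is that training changes the law of the first matrix of $f$ in only about $\lambda$ directions. The rest of the state reaches the output as Gaussian noise. In Theorem 5, the current token selects the relevant units before any such projection. The proof is in Appendix C.

## 6 Conclusion

A recurrent network needs a large memory to imitate attention, but it does not need to learn that memory. Wide GRUs trained with noise match bounded constant-depth Transformers in sample complexity, up to polynomial overhead. The known statistical separation thus depends on the training rule and on where the state is read. It remains open whether the same sample complexity is achievable in time polynomial in $N$, and whether it holds for cells without gates.

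## A Proofs of Section 4

### A.1 A random cell detects familiar inputs

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Let $\mu,\delta\in(0,1)$, $\tau\ge C_0\sqrt{\log N}/\mu$, $m\ge e^{\tau^2}/\delta$ and $p=\bar\Phi(\tau)$. Fix vectors $v_1,\dots,v_N$ of norm at most $2$ and a position $i$. Put $J=\{j<i:\langle v_i,v_j\rangle>1-\mu\}$, and assume*
$$\big|\|v_i\|-1\big|\le\tau^{-3},\qquad\|v_j-v_i\|\le\frac1{C_0\sqrt{\log(2|J|)}}\quad\text{for all }j\in J.$$
*Run (2) on $u_j=\tau^4v_j$, with $|\beta-\tau^5|\le1$ and all other parameters independent standard Gaussians. With probability at least $1-\delta$:*

*(a) if $J$ is empty, then $\|h_i-h_{i-1}\|\ge\frac12\sqrt{mp}$;*

*(b) if $\langle v_i,v_j\rangle\ge1+\mu$ for some $j<i$, then $\|h_i-h_{i-1}\|\le\frac18\sqrt{mp}$.*

**Proof.** We write $o(1)$ for quantities that tend to zero as $C_0\to\infty$, uniformly in everything else. Then $N=e^{o(\tau^2)}$ and $p=e^{-(1/2+o(1))\tau^2}$, so $mp\ge e^{\tau^2/3}/\delta$.

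*Step 1: few units ever receive a large recurrent input.* Stack $V_r,V_\alpha,V_c$ into $V\in\mathbb R^{3m\times m}$, and condition on the other parameters. Apply Gram–Schmidt to $h_0,\dots,h_{N-1}$ to obtain orthonormal vectors $f_1,\dots,f_N$. When a residual is zero, choose a new orthogonal direction by a fixed rule.

By (2), $f_j$ is determined by $Vf_1,\dots,Vf_{j-1}$. By induction and rotation invariance, given these products, $V$ is still standard Gaussian on the orthogonal complement of $f_1,\dots,f_{j-1}$. Hence $G=(Vf_1,\dots,Vf_N)$ is a standard Gaussian matrix. Since $\|h_j\|\le\sqrt m$, every recurrent input $Vh_{j-1}/\sqrt m$ equals $Ga$ for some $\|a\|\le1$.

Let $k=\lceil mp/(N\tau)\rceil$. Then $k\ge N/\delta$ and $\binom{3m}{k}\le(3em/k)^k\le e^{k\tau^2}$. A standard Gaussian $k\times N$ matrix has operator norm above $\sqrt k+\sqrt N+x$ with probability at most $e^{-x^2/2}$. Take $x=2\tau\sqrt k$ and a union bound. Except with probability $e^{-k\tau^2}\le\delta/2$, every $k\times N$ submatrix of $G$ has norm at most $3\tau\sqrt k$.

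On this event, for all $\|a\|\le1$ simultaneously, fewer than $k$ entries of $Ga$ exceed $3\tau$ in absolute value. So at most $Nk=o(mp)$ units ever receive a recurrent input that large.

*Step 2: the units addressed by $v_i$.* Consider one unit, with rows $w$ of $W_\alpha$ and $w'$ of $W_c$. Let $X=\langle w,v_i\rangle$ and $\kappa=\tau^{-3/2}$, and let $v_j^\perp$ be the component of $v_j$ orthogonal to $v_i$. Call the unit *addressed* if $X>\tau-\kappa$. Call it *regular* if:

1. $\tau+\kappa\le X\le\tau+1$;
2. $|\langle w,v_j^\perp\rangle|\le\tau\mu/2$ for all $j$;
3. the numbers $\langle w',v_j\rangle$, for $j\in J\cup\{i\}$, have a common sign and absolute value at least $\kappa$.

These three events are independent, and every regular unit is addressed.

For $x\ge0$ we have $x\le-(\log\bar\Phi)'(x)\le x+1$. Since $(\tau\pm\kappa)/\|v_i\|=\tau+o(1/\tau)$, it follows that $\mathbb P(X>\tau\pm\kappa)=(1+o(1))p$. It also follows that $\mathbb P(X>\tau+1)=o(p)$.

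The Gaussian maximal inequality gives
$$\mathbb E\max_j|\langle w,v_j^\perp\rangle|\le2\sqrt{2\log 2N}=o(\tau\mu),\qquad\mathbb E\max_{j\in J}|\langle w',v_j-v_i\rangle|\le\sqrt2/C_0 .$$
As $\langle w',v_i\rangle$ has bounded density, events 2 and 3 have probability $1-o(1)$. Thus a unit is addressed with probability $(1+o(1))p$, and regular with probability $(1+o(1))p$. It has a bias exceeding $3\tau$ in absolute value with probability $o(p)$.

The numbers of units of these three kinds are binomial, with means at most $2mp$. By Chebyshev's inequality, all three are within $\sqrt{12mp/\delta}=o(mp)$ of their means, except with probability $\delta/2$.

Call a unit *tame* if its biases and all its recurrent inputs are at most $3\tau$ in absolute value. With probability at least $1-\delta$, we have the following partition:

- $(1+o(1))mp$ units are tame and regular;
- all other units, with $o(mp)$ exceptions, are tame and not addressed.

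*Step 3: the jump.* For a tame unit, the arguments of $\alpha_j$ and $c_j$ in (2) are within $7\tau$ of $\tau^4(\langle w,v_j\rangle-\tau)$ and $\tau^4\langle w',v_j\rangle$, respectively. Note that $\tau^4\kappa-7\tau\ge\tau^2$. So the gate is *open*, meaning at least $1-e^{-\tau^2}$, when $\langle w,v_j\rangle\ge\tau+\kappa$. It is *closed*, meaning at most $e^{-\tau^2}$, when $\langle w,v_j\rangle\le\tau-\kappa$.

A unit with a closed gate moves by at most $2e^{-\tau^2}$, and any unit moves by at most $2$. The units in the second group, including the exceptions, therefore contribute at most $4me^{-2\tau^2}+o(mp)=o(mp)$ to $\|h_i-h_{i-1}\|^2$.

For a tame regular unit,
$$\big|\langle w,v_j\rangle-\tau\langle v_i,v_j\rangle\big|\le|\langle v_i,v_j\rangle|\,\Big|\frac X{\|v_i\|^2}-\tau\Big|+\frac{\tau\mu}2\le3+\frac{\tau\mu}2\le\tau\mu-\kappa .$$
Its gate is thus closed at every $j<i$ outside $J$. It is open at $i$, and at every $j$ with $\langle v_i,v_j\rangle\ge1+\mu$. At all times in $J\cup\{i\}$, its candidate is within $e^{-\tau^2}$ of a common sign $\varsigma$.

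In case (a), its state before step $i$ is at most $2Ne^{-\tau^2}=o(1)$ in absolute value. It then moves by $1+o(1)$. Hence $\|h_i-h_{i-1}\|^2\ge(1-o(1))mp$.

In case (b), an earlier open gate brings its state within $3e^{-\tau^2}$ of $\varsigma$. Later steps in $J$ average the state with a number within $e^{-\tau^2}$ of $\varsigma$. The other steps before $i$ move it by at most $2e^{-\tau^2}$ each. So its state before step $i$ is $\varsigma+o(1)$, and it moves by $o(1)$ at step $i$. Hence $\|h_i-h_{i-1}\|^2=o(mp)$. Taking $C_0$ large proves both claims. ∎

### A.2 Computing maxima

Call a quantity *moderate* if it is at most $(B^L\log N/\varepsilon)^{O(1)}$. The exponent in $K_0$ is chosen last, so that $K_0$ exceeds all the moderate quantities below. A *small network* is a ReLU network of constant depth with moderate width and weights.

Small networks compute clippings and absolute values exactly. They multiply a number $|x|\le M$ by a bit $b\in\{0,1\}$ through
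$$bx=\sigma(x-M(1-b))-\sigma(-x-M(1-b)).$$
By linear interpolation, they approximate to inverse-moderate accuracy any function on a moderate interval whose values and Lipschitz constant are moderate. They therefore also approximate inner products, since $4xy=(x+y)^2-(x-y)^2$. They are closed under constantly many compositions and moderately many parallel copies. We embed them in $f_{\rm in}$ and $f_{\rm out}$ using zero weights and the identity $x=\sigma(x)-\sigma(-x)$.

**Lemma 9.** *Let $d'$ and $1/\gamma$ be moderate positive integers, let $\log(1/\delta)$ be moderate, and let $m\ge e^{K_0}$. There are small networks $f_{\rm in},f_{\rm out}$, using moderately many cells with moderate offsets, that satisfy the following. For any fixed inputs $(a_i,k_i,\mathrm{bin}(i))$ with $a_i,k_i\in[-1,1]^{d'}$, with probability at least $1-\delta$ over the Gaussian cell parameters and readouts, the output at every position $i$ is within $2\gamma$ of*
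$$M_i=\max_j\langle a_i,k_j\rangle .$$
*This remains true after fixed perturbations of norm at most $1$ to each cell input and each offset. Forward cells suffice for the maximum over $j\le i$.*

**Proof.** Set
$$Q=2d'+\lceil\log_2N\rceil,\qquad\eta=\frac1{10C_0\sqrt{Q\log2N}},\qquad c_0=\sqrt{1-\eta^2Q},$$
and put $\mu=\eta^2\gamma/2$ and $\tau=C_0\sqrt{\log N}/\mu$.

Use one cell for each threshold $\theta\in\gamma\mathbb Z\cap[-d',d']$, each bit index $l$, each sign $b$, and each direction. In this cell, position $i$ is a *reader* if $\mathrm{bin}(i)_l=b$, and a *writer* otherwise. With the square root taken entrywise, define
$$v_i=\begin{cases}\big(c_0,\ \eta a_i,\ \eta\sqrt{2-a_i^2},\ \eta\,\mathrm{bin}(i)\big)&\text{for readers},\\[2pt]\big((1-\eta^2\theta)/c_0,\ \eta k_i,\ 0,\ 0\big)&\text{for writers}.\end{cases}$$
Readers have unit norm, and all these vectors lie within $2\eta\sqrt Q$ of the first basis vector. For a reader $i$ and a position $j\ne i$,
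$$\begin{aligned}\langle v_i,v_j\rangle&=1+\eta^2(\langle a_i,k_j\rangle-\theta)&&\text{if $j$ is a writer},\\ \langle v_i,v_j\rangle&=1-\tfrac12\|v_i-v_j\|^2\le1-2\eta^2&&\text{if $j$ is a reader}.\end{aligned}\tag{4}$$

Set $\beta=\tau^5$, and let $f_{\rm in}$ compute $\tau^4v_i$ with Euclidean error at most $1$. After perturbation and division by $\tau^4$, the cell input is within $\tau^{-3}$ of $v_i$. Inner products change by at most $5\tau^{-3}\le\mu$. Lemma 8 therefore applies at each reader, and a margin of $\eta^2\gamma=2\mu$ in (4) leaves a margin of $\mu$.

Let $\Delta_i$ be the mean absolute value of the first $D$ entries of $(Uh_i^+-Uh_i^-)/\sqrt{mp}$. The matrix $U$ is independent of the states. So $\Delta_i$ equals $\|h_i^+-h_i^-\|/\sqrt{mp}$ times an average of $D$ independent absolute Gaussians. That average lies in $[1/2,1]$ except with probability $2e^{-D/50}$.

Take a union bound over positions and cells, for these events and for those of Lemma 8. Moderate values of $D$ and $\log m$ make the total failure probability at most $\delta$. Outside the failure event, the *test* $\mathrm{ramp}(2-8\Delta_i)$ equals $0$ in case (a) and $1$ in case (b).

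For each $\theta$, add the tests of all cells with that threshold in which $i$ is a reader. Add also $\mathrm{ramp}(\frac12+(\hat s_i-\theta)/\gamma)$, where $\hat s_i$ approximates $\langle a_i,k_i\rangle$ within $\gamma/2$. Apply $\mathrm{ramp}$ to the sum, and call the result $E_{i,\theta}$.

If $M_i\le\theta-\gamma$, every term vanishes by (4), so $E_{i,\theta}=0$. Suppose $M_i\ge\theta+\gamma$, with the maximum attained at $j$. If $j=i$, the last term equals $1$. Otherwise $\mathrm{bin}(i)$ and $\mathrm{bin}(j)$ differ in some bit, so in some cell $j$ is a writer that precedes the reader $i$. That cell's test equals $1$. In both cases $E_{i,\theta}=1$.

Since $E_{i,\theta}\in[0,1]$ always, $-d'+\gamma\sum_\theta E_{i,\theta}$ is within $2\gamma$ of $M_i$. A small network computes this quantity. ∎

### A.3 Proof of Proposition 4

Fix $Z$, and put $\delta_\ell=\frac\varepsilon2(45B^{10})^{\ell-L}$ for $0\le\ell\le L$. The controller constructed below does not depend on $Z$.

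*Step 1: sampling from attention.* Let $\psi(x)=-\log(-\log\Phi(x))$, and define $\Gamma_{j,s}=\psi(\xi_{j,s})$ for $s\le S$. These are independent standard Gumbel variables.

For fixed scores $w_j$, the maximizer of $w_j+\Gamma_{j,s}$ has the softmax distribution. Call its margin over the runner-up the *lead*. Applying the softmax formula after lowering one score by $x\ge0$ gives
$$\mathbb P(\text{lead}>x)=\sum_j\frac{e^{w_j-x}}{e^{w_j-x}+\sum_{j'\ne j}e^{w_{j'}}}\ge e^{-x}\ge1-x .$$

Consider a head $W$ in layer $\ell$ of $F$, and a position $i$. Within this layer, write $z_j$ for the tokens of $F$ that enter it, and put $\delta=\delta_{\ell-1}$. Let $j_s$ maximize $z_i^\top Wz_j+\Gamma_{j,s}$. By Hoeffding's inequality and a union bound, there is a moderate $S$ for which
$$\Big\|\frac1S\sum_sz_{j_s}-A(Z)_i\Big\|_\infty\le\delta,\qquad\frac1S\,\#\{s:\text{lead}\le8B^4\delta\}\le9B^4\delta\tag{5}$$
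hold for all layers, heads and positions, except with probability $\varepsilon/8$. These events involve only $F$, the prompt and $\xi$.

Except with a further probability $\varepsilon/8$, all $\xi_{j,s}$ with $s\le S$ lie in a fixed moderate interval. Moreover,
$$0<\psi'(x)\le\frac{\Phi'(x)}{\Phi(x)\bar\Phi(x)}\le2(1+|x|).$$
So the $\Gamma_{j,s}$ obey a moderate bound, and a small network computes them within $\delta_0$.

*Step 2: one layer.* We maintain the following invariant. After $\ell$ layers, $e_i$ contains the corresponding token of $F$, the code $\mathrm{bin}(i)$, and $(\Gamma_{i,s})_{s\le S}$, each with entrywise error at most $\delta_\ell$.

Both feedforward networks of a layer begin by clipping the token and the Gumbel variables to their known ranges, and by restoring the bits with $\mathrm{clip}_1(2\,\cdot)$. In the first layer, they compute the Gumbel variables from $\xi$. Denote the results in layer $\ell$ by $\hat z_j$ and $\hat\Gamma_{j,s}$, and again put $\delta=\delta_{\ell-1}$.

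For each head, coordinate $l$ and index $s$, define at position $i$
$$Y_s=\frac1\delta\Big[\max_j\big(\hat z_i^\top W\hat z_j+\hat\Gamma_{j,s}+\delta\hat z_{j,l}\big)-\max_j\big(\hat z_i^\top W\hat z_j+\hat\Gamma_{j,s}\big)\Big].$$
Always $|Y_s|\le B$. Both expressions being maximized are within $4B^4\delta$ of $z_i^\top Wz_j+\Gamma_{j,s}$. If the lead exceeds $8B^4\delta$, both maxima are therefore attained at $j_s$, and $Y_s=\hat z_{j_s,l}$. By (5),
$$\Big|\frac1S\sum_sY_s-A(Z)_{i,l}\Big|\le2\delta+18B^5\delta .$$

The first maximum equals $\Lambda\max_j\langle a_i,k_j\rangle$, where
$$a_i=(\hat z_i/B,\,1),\qquad k_j=\Lambda^{-1}\big(BW\hat z_j,\ \hat\Gamma_{j,s}+\delta\hat z_{j,l}\big),$$
and $\Lambda$ is a moderate number ensuring $\|k_j\|_\infty\le1$. The second maximum has the same form. We compute each of these moderately many maxima within $\delta^2$ by Lemma 9, with total failure probability at most $\varepsilon/(2L)$. This gives every attention output within $22B^5\delta$.

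The network $f_{\rm out}$ then applies $\mathrm{clip}_B\phi$, which is $2B^5$-Lipschitz in $\|\cdot\|_\infty$, and copies the bits and the Gumbel variables. The resulting error is at most $44B^{10}\delta$. This defines $\vartheta^*$, whose entries are moderate.

*Step 3: perturbation and independence.* Except with probability $\varepsilon/4$, all entries of the readouts and positional embeddings are at most $mNK$ in absolute value. The states lie in $[-1,1]^m$, and each unperturbed $f_{\rm out}$ has moderately bounded output. Inductively, all feedforward inputs are then bounded by $(mNK)^{O(1)}$.

On such inputs, a constant-depth network of our dimensions with weights at most $K+1$ is $(mNK)^{O(1)}$-Lipschitz in its parameters. For a large enough exponent $C$, replacing $\vartheta^*$ by $\vartheta$ changes each feedforward output, at the same input, by at most $1/K$ per coordinate. Cell inputs and offsets thus move by at most $1$, as Lemma 9 permits.

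Given $\xi$ and the earlier layers, the inputs to the cells of layer $\ell$ are fixed, and those cells still have independent Gaussian parameters. So Lemma 9 applies conditionally. The error after the layer is at most $44B^{10}\delta_{\ell-1}+1/K\le\delta_\ell$, which preserves the invariant.

The failure probabilities sum to at most $\varepsilon$, and $\delta_L\le\varepsilon$. In the causal case, restrict all maxima and softmax sums to $j\le i$. ∎

### A.4 Proof of Theorem 3

Fix $F$, and apply Proposition 4 with $\varepsilon/8$ in place of $\varepsilon$. Let $\nu$ be $\pi$ conditioned on $\vartheta$ lying in the stated box around $\vartheta^*$. Under $\nu$, the remainder $\Xi$ is still standard Gaussian and independent of $\vartheta$. The loss is bounded by $4$ and is $4$-Lipschitz in the prediction, so
$$\mathbb E_\nu R\le R(F)+\varepsilon+4\,\mathcal P(\|Z\|_\infty>B).$$
The box constrains $O(LK^3)$ coordinates, with centers bounded by $K$. Since $L\le K$ and $N\le m$,
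$$\mathrm{KL}(\nu\|\pi)=-\log\pi(\text{box})\le O(LK^3)\big(K^2+\log(mNK)\big)=O(K^6\log m).$$

For fixed $\Theta$, Hoeffding's lemma gives $\mathbb E\,e^{\lambda(R-\hat R_n)}\le e^{2\lambda^2/n}$. The Donsker–Varadhan formula and Jensen's inequality then give
$$\lambda\,\mathbb E\,\mathbb E_\rho R\le\mathbb E\big[\lambda\,\mathbb E_\rho\hat R_n+\mathrm{KL}(\rho\|\pi)\big]+2\lambda^2/n .$$
The measure $\rho$ minimizes the bracket over all probability measures. Substituting $\nu$, which does not depend on the sample, yields
$$\mathbb E\,\mathbb E_\rho R\le\mathbb E_\nu R+\frac{\mathrm{KL}(\nu\|\pi)}\lambda+\frac{2\lambda}n .$$
This proves (3) for $T=\infty$.

For finite $T$, note that any two values of $d\rho/d\pi$ differ by a factor of at most $e^{4\lambda}$. The Gaussian Poincaré inequality therefore implies $\mathrm{Var}_\rho f\le e^{4\lambda}\int\|\nabla f\|^2d\rho$. If $\rho_T$ is the law of $\Theta_T$ given the sample, this spectral gap gives
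$$\Big\|\frac{d\rho_T}{d\rho}-1\Big\|_{L^2(\rho)}\le e^{-Te^{-4\lambda}}\Big\|\frac{d\pi}{d\rho}-1\Big\|_{L^2(\rho)}\le e^{2\lambda-e^\lambda}=O(1/\lambda).$$
Replacing $\rho$ by $\rho_T$ changes the expected risk by $O(1/\lambda)$, which is absorbed in (3). ∎

### A.5 Proof of Theorem 5

We recover each coordinate $x_{t_{ih},l}$ directly. For each $h\le q$, $l\le d$ and threshold $\theta\in\gamma\mathbb Z\cap[-B,B]$, assign cells, readers and writers as in Lemma 9. Put
$$\chi_j=\mathrm{ramp}\Big(\frac12+\frac{x_{j,l}-\theta}\gamma\Big),\qquad\eta=\frac1{10C_0},\qquad c_0=\sqrt{1-2\eta^2},$$
and use
$$v_i=\begin{cases}\big(c_0,\ \eta\omega_{t_{ih}},\ \eta\omega_i\big)&\text{for readers},\\[2pt]\big((1-\eta^2(\tfrac54-\tfrac12\chi_i))/c_0,\ \eta\omega_i,\ 0\big)&\text{for writers}.\end{cases}$$

Readers have unit norm, and any two of these vectors are within $4\eta$ of each other. For a reader $i$ and $j\ne i$, we have $\langle v_i,v_j\rangle\le1-\eta^2/4$, unless $j=t_{ih}$ is a writer. In that case $\langle v_i,v_j\rangle=1+\eta^2(\chi_j/2-1/4)$.

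Lemma 8 thus applies with $\mu=\eta^2/8$, $|J|\le1$ and $\tau=C_0\sqrt{\log N}/\mu$, even after perturbing the cell inputs by at most $1$. Now $e^{\tau^2}=N^{O(1)}$, so $m\ge(NB/\varepsilon)^C$ suffices for a union bound over all positions and cells.

Form $E_{i,\theta}$ as in Lemma 9, but use the last term $\sigma(\chi_i-\|\omega_i-\omega_{t_{ih}}\|_1)$. This equals $\chi_i$ if $t_{ih}=i$, and is zero otherwise. Then $E_{i,\theta}=1$ when $x_{t_{ih},l}\ge\theta+\gamma$, and $E_{i,\theta}=0$ when $x_{t_{ih},l}\le\theta-\gamma$. Hence $-B+\gamma\sum_\theta E_{i,\theta}$ is within $2\gamma$ of $x_{t_{ih},l}$.

Take $1/\gamma=\lceil4B^5/\varepsilon\rceil$ and apply $\phi$, which is $B^5$-Lipschitz in $\|\cdot\|_\infty$. Step 3 of Appendix A.3 gives the conclusion of Proposition 4 for the predictor $\mathrm{clip}_1\phi(x_{t_{i1}},\dots,x_{t_{iq}})$. Appendix A.4 then applies unchanged. ∎

## B Proof of Theorem 6

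We first show that every $\Theta$ satisfies
$$R(\Theta)\ge1-M^{O(1)}/\sqrt N,\qquad\text{where }M=\max(\|\Theta\|,\,2\log N).\tag{6}$$

Concatenate the states of all cells, and regard their readouts and recurrent matrices as block diagonal. All cell inputs have norm $M^{O(1)}$, because $f_{\rm in}$ has constant depth. The state of unit $l$ is a convex combination of zero and its past candidates, so its absolute value is at most
$$\|(W_c)_l\|\,M^{O(1)}+|(b_c)_l|+\|(V_c)_l\| .$$
Summing squares shows that the concatenated state lies in $\mathcal H=\{h:\|h\|_\infty\le1,\ \|h\|\le M^{O(1)}\}$.

Fix $i$ and $x_i$. The prediction is a function $F(h,t)$ of $h=h_i^-$ and $t=t_i$. For two states $h,h'\in\mathcal H$ and the same $t$,
$$h^+-h'^+=(1-\alpha)\odot(h-h')+(\alpha-\alpha')\odot(c'-h')+\alpha\odot(c-c').$$
Let $V$ stack the three recurrent matrices. By (2), the last two terms have total norm at most $(3+M)\|V(h-h')\|$.

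Let $\alpha^t$ be the gate at the zero state, and let $\Delta$ be the diagonal matrix of the row norms of $V_\alpha$. Then $|\alpha_l-\alpha^t_l|\le\Delta_{ll}$ for every $l$. Since $f_{\rm out}$ is $M^{O(1)}$-Lipschitz, we obtain
$$|F(h,t)-F(h',t)|\le M^{O(1)}\|A_t(h-h')\|,$$
where $A_t$ stacks $U$, $U\,\mathrm{diag}(1-\alpha^t)$, $\Delta$ and $V$. In particular, $\|A_t\|_{\rm F}\le2M$.

We use the vector contraction inequality [Mau16]. If $|\psi_t(h)-\psi_t(h')|\le\|\varphi_t(h)-\varphi_t(h')\|$ for all $t,h,h'$, then
$$\mathbb E\sup_h\sum_tx_t\psi_t(h)\le\sqrt2\,\mathbb E\sup_h\sum_t\langle\epsilon_t,\varphi_t(h)\rangle,$$
where the $x_t$ and all entries of the $\epsilon_t$ are independent uniform signs. Since $t_i$ is uniform and independent of the other tokens, this gives
$$\mathbb E[y_i\hat y_i]\le\frac1N+\frac1N\,\mathbb E\sup_{h\in\mathcal H}\sum_{t\ne i}x_tF(h,t)\le\frac1N+\frac{M^{O(1)}}N\,\mathbb E\Big\|\sum_{t\ne i}A_t^\top\epsilon_t\Big\|\le\frac{M^{O(1)}}{\sqrt N}.$$
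As $R\ge1-2\,\mathbb E[y_j\hat y_j]$, inequality (6) follows.

With probability at least $1-n^2/N$, the $n$ labelled positions are distinct. Store each label in the first coordinate of the embedding of its position. Let $f_{\rm out}$ copy that coordinate, and set all other parameters to zero. This network has zero empirical risk and squared norm $n+O(1)$. Every output of minimum-norm training has at most this norm. For a sufficiently small $c$, (6) gives the theorem. ∎

## C Proof of Theorem 7

Fix the training set, and let $\nu$ be the law of $\Theta_T$. The density $d\nu/d\rho$ is the image of $d\pi/d\rho$ under a Markov operator, so it is at most $\sup d\pi/d\rho$. Hence $d\nu/d\pi\le e^{4\lambda}$ and $\mathrm{KL}(\nu\|\pi)\le4\lambda$.

We may assume $\lambda\log(PN)\le N$, since the claim is otherwise trivial. Put $s=\lceil\sqrt{\lambda N/\log(PN)}\,\rceil\le N$.

Let $U$ now denote the block of the first matrix of $f$ that multiplies $h_i$, and let $\Theta'$ denote all other parameters. We may assume that $h_i$ has dimension at least $s$. Otherwise, append zeros to it and independent Gaussian columns to $U$, which changes neither the predictions nor the relative entropy.

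*Step 1: one direction is almost untrained.* Draw $s$ test samples independently of $\Theta$, and let $h^1,\dots,h^s$ be the states at their labelled positions. Obtain orthonormal vectors $f_1,\dots,f_s$ by Gram–Schmidt, with the convention of Lemma 8, and put $g_a=Uf_a$.

Under $\pi$, given $\Theta'$ and the test samples, the $g_a$ are independent standard Gaussian vectors. By data processing and the chain rule, there is an index $a\le s$ such that, under $\nu$,
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(g_a\mid\Theta',\text{test samples},g_1,\dots,g_{a-1})\,\Big\|\,\mathcal N(0,I)\Big)\le\frac{4\lambda}s .$$
Write $Uh^a=\sum_{b\le a}\zeta_bg_b$, where $\zeta_b=\langle h^a,f_b\rangle$. Replace $g_a$ in this sum by a fresh standard Gaussian vector $\tilde g$. By Pinsker's inequality, this changes $\mathbb E[y\hat y]$ on sample $a$ by at most $\sqrt{8\lambda/s}$.

*Step 2: the state becomes a short message.* Let $\Omega$ collect $\Theta'$, the first $a-1$ test samples, $g_1,\dots,g_{a-1}$ and $\tilde g$. It is independent of sample $a$. Given $\Omega$ and the labelled position $i$ of that sample, the modified prediction depends only on $z_i$ and $\zeta=(\zeta_1,\dots,\zeta_a)$. The vector $\zeta$ depends only on the other tokens.

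The Donsker–Varadhan formula applied to $\|\Theta\|^2/4$ gives $\mathbb E_\nu\|\Theta\|^2=O(PN)$. By Markov's inequality, except with probability $1/N$, both $\|\zeta\|$ and the Lipschitz constant of the prediction in $\zeta$ are $(PN)^{O(1)}$.

Truncate $\zeta$ at this scale and round it to a grid of spacing $(PN)^{-O(1)}$. This changes $\mathbb E[y\hat y]$ by $O(1/N)$. The rounded vector $\mathsf M$ has entropy $O(s\log(PN))$.

*Step 3: a short message cannot support retrieval.* Condition on $\Omega$ and $i$. The signs $x_t$ are independent, so $\sum_{t\ne i}I(x_t;\mathsf M)\le H(\mathsf M)$. Pinsker's inequality gives $\mathbb E\,|\mathbb E[x_t\mid\mathsf M]|\le\sqrt{2I(x_t;\mathsf M)}$. The token $z_i$ is independent of the other tokens, and $t_i$ is uniform. So any prediction in $[-1,1]$ based on $(\mathsf M,z_i)$ satisfies
$$\mathbb E[y_i\hat y_i]\le\frac1N+\frac1N\sum_{t\ne i}\sqrt{2I(x_t;\mathsf M)}\le\frac1N+\sqrt{\frac{2H(\mathsf M)}N}.$$

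Combining the three steps, the original network satisfies
$$\mathbb E[y\hat y]\le\sqrt{\frac{8\lambda}s}+O\Big(\sqrt{\frac{s\log(PN)}N}\Big)=O\Big(\Big(\frac{\lambda\log(PN)}N\Big)^{1/4}\Big).$$
The theorem follows from $R\ge1-2\,\mathbb E[y\hat y]$. ∎
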